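\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\E{\mathbb E}
\def\cA{\mathcal A}
\def\cG{\mathcal G}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cT{\mathcal T}
\def\ba{\mathbf a}
\def\bB{\mathbf B}
\def\HS{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Wigner--Dyson Statistics of the $k$-Body Random-Interaction Model
at Fixed Particle Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ fermions in $\ell$ single-particle states, with a $k$-body
interaction drawn from the Gaussian unitary ensemble (GUE). We prove that,
for every fixed $m\ge k\ge2$, the distribution of the unfolded level spacings
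of a single realization converges in probability to that of the GUE as
$\ell\to\infty$. The same holds for sums of independent interactions of
different ranks and comparable widths, if one of the ranks is at least two.
At fixed or sufficiently slowly growing particle number, this answers the
question left open by Srednicki, and rules out for $k\ge2$ the Poissonian
statistics predicted by Benet, Rupp, and Weidenm\"uller.
\end{abstract}

\section{Introduction}

The $k$-body random-interaction model \cite{fw,mf} describes $m$ fermions
distributed over $\ell$ single-particle states, with the hamiltonian
\begin{equation}
H_k=\sum_{\substack{j_1<\dots<j_k\\ i_1<\dots<i_k}}
V_{j_1\dots j_k,i_1\dots i_k}\,
a^\dagger_{j_1}\dots a^\dagger_{j_k}a_{i_k}\dots a_{i_1}\ .
\end{equation}
We treat the unitary ensemble, in which $V$ is a GUE matrix with entries of
variance $v_{0k}^2$. The Hilbert space has dimension $N=\binom{\ell}{m}$, but
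at fixed $m$ there are only of order $N^{2k/m}$ independent couplings.

Numerical work has long indicated Wigner--Dyson statistics for $k=2$
\cite{brody}. Benet, Rupp, and Weidenm\"uller (BRW) \cite{brw1,brw2} argued
that this is a finite-size effect. For $\ell\to\infty$ they found
Wigner--Dyson statistics when $2k>m$, by supersymmetry, but Poissonian
statistics when $\ell\gg m\gg k$, by the binary correlation method. Srednicki
\cite{sred} showed that the second argument has a gap, because it rests on
divergent series. He noted that it would apply equally to $H_1+H_2$, and
concluded that the problem was open; see also the review \cite{bw}. We prove
the following.

\begin{theorem}\label{main}
Fix $m\ge2$ and $v_1,\dots,v_m\ge0$, with $v_k>0$ for some $k\ge2$. Let
$H=\sum_kH_k$, where the terms are independent and
$v_{0k}=k!\,v_k\,\ell^{-k/2}$. Let $\lambda_1\le\dots\le\lambda_N$ be the
$m$-particle levels, and unfold their spacings with the smoothed density of
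the same spectrum,
\begin{equation}
s_i=(\lambda_{i+1}-\lambda_i)\,\frac1\pi\im\Tr\frac1{H-\lambda_i-iN^{-1/2}}\ .
\label{unfold}
\end{equation}
Then, for every $p$ and every bounded continuous function $O$,
\begin{equation}
\frac1N\sum_{i=1}^{N-p}O(s_i,\dots,s_{i+p-1})\longrightarrow\bar O
\end{equation}
in probability as $\ell\to\infty$. Here $\bar O$ is the mean of $O$ over the
$p$ spacings that follow a typical point of the sine-kernel process of unit
density.
\end{theorem}

The theorem covers $H_2$ and $H_1+H_2$ for any fixed number of particles.
By a diagonal argument, for each $k\ge2$ there is a function
$m_*(\ell)\to\infty$ such that the conclusion holds for $H_k$ whenever
$k\le m\le m_*(\ell)$. We obtain no rate for $m_*$.

To our knowledge, earlier rigorous results on few-body ensembles of this kind
stop far above the level spacing. Strong convergence is known for independent
GUE matrices on overlapping tensor factors \cite{cgv}, and Benigni and
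Cipolloni have proved a mesoscopic local law for the Sachdev--Ye--Kitaev model
\cite{bc}. Our model presents three obstacles. For $m\ge2k$, disjoint groups
of particles give commuting terms, and the level density is not a semicircle.
All groups share one matrix $V$, so no term can be varied independently of
the others. Finally, the number of couplings can be an arbitrarily small power
of $N$.

Several ideas are borrowed. We use the matrix Dyson equation \cite{hrs,aek},
the flow of the spectral parameter along characteristics \cite{vsw}, resolvent
chains with centered observables \cite{ces}, and a loop hierarchy like that of
Yau and Yin \cite{yy}. Control of crossing contractions by a few norms is in
the spirit of \cite{bbh}. The last step rests on the universality of Dyson
Brownian motion \cite{lsy}; a related comparison, for an increment with few
Gaussian variables, appears in recent work on the Anderson model \cite{and}.

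In section~2 we fix notation. In section~3 we follow one particle in the
medium formed by the others, and show that in a narrow energy window the
interaction has nearly the covariance of a GUE matrix. In section~4 we measure
the difference by a family of diagrams. In section~5 we show that these
diagrams stay small as the window shrinks almost to the level spacing.
Section~6 completes the proof, and section~7 contains our conclusions. A
combinatorial estimate is proved in the Appendix.

\section{Gaussian calculus}

We write $\tr$ for the normalized trace, $\|Y\|_2^2=\tr Y^*Y$,
$\|Y\|_\HS^2=\Tr Y^*Y$, and $\av Y=N^{-1}\Tr Y$. The block matrix with row
index $\nu$ and column index $\mu$ is written $[\,\cdot\,]_{\nu,\mu}$.
Constants $c,C>0$ do not depend on $\ell$. An event holds \emph{with high
probability} (w.h.p.) if its complement has probability $O(N^{-D})$ for every
$D$. We write $X\prec Y$ if $|X|\le N^\delta Y$ w.h.p.\ for every $\delta>0$,
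uniformly in the deterministic parameters. All dimensions are polynomial in
$N$, as is each moment of our random variables, so exceptional events can be
dropped from expectations.

Let $b_\mu$, $1\le\mu\le\ell^2$, be hermitian $\ell\times\ell$ matrices with
$\tr b_\mu b_\nu=\ell^{-2}\delta_{\mu\nu}$. Then $\sum b_\mu Yb_\mu=\tr Y$,
and $\ell\sum b_\mu\otimes b_\mu$ is the swap. For $a=(k;\mu_1,\dots,\mu_k)$
and a $k$-tuple $u$ of distinct particles, define on
$(\mathbb C^\ell)^{\otimes m}$
\begin{equation}
A_a^u=v_k\,b_{\mu_1}^{(u_1)}\cdots b_{\mu_k}^{(u_k)}\ ,\qquad
A_a=\sum_uA_a^u\ ,\qquad H=\sum_ag_aA_a\ ,
\end{equation}
with independent standard Gaussians $g_a$. On antisymmetric tensors this is
the ensemble of Theorem~\ref{main}. It is a sum of boundedly many GUE
matrices, so $\|H\|\le C_0$ w.h.p. For $z=E+i\eta$ with $\eta>0$ we put
\begin{equation}
G=(H-z)^{-1}\ ,\qquad x=\eta|G|\le1\ ,\qquad S[Y]=\sum_aA_aYA_a\ .
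\end{equation}
We will often use $|G|\le C\int_\eta^\infty\im G(E+iy)\,dy/y$.

Let $\partial_a=\partial/\partial g_a$, $\partial_a^*=g_a-\partial_a$, and
$\cN=\sum\partial_a^*\partial_a$. Vector-valued functions of $g$ carry the
$L^2$ norm, and may have auxiliary indices. Let $\varepsilon$ and $1/d$ be
negative powers of $N$.
\begin{itemize}
\item A matrix function is \emph{regular} if, for each $j\ge0$, its $j$th
derivative along independent standard Gaussian directions has norm
$\prec d^{C_j}$.
\item A vector function $F$ is \emph{tame} if $\|(1+\cN)^jF\|\prec d^{C_j}$
for each $j$, and $F$ and its derivatives have polynomially bounded moments.
\item We write $F\approx F'$ if $\|F-F'\|\prec\varepsilon^cd^C$, and likewise
for numbers and for matrices in operator norm.
\end{itemize}
None of the exponents may depend on how small a power $d$ is. Multiplication
by a regular function preserves tameness. So do $\sum B_a\partial_a$ and
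$\sum B_a\partial_a^*$, for constant hermitian $B_a$ with
$\|\sum B_a^2\|\prec1$. These operations also preserve $\approx$ between tame
vectors, because $\|\cN^{1/2}F\|^2\le\|F\|\,\|\cN F\|$.

\begin{lemma}\label{test}
Let $Y$ be regular for $d=d_0$, a sufficiently small power of $1/\varepsilon$.
Suppose that, for every $d\ge d_0$, tame unit vectors obey
$|\av{F',YF}|\prec a+\varepsilon^cd^C$. Then $\|Y\|\prec a+\varepsilon^{c'}$,
with $c'>0$ independent of $d_0$.
\end{lemma}

\begin{proof}
Take $d=\varepsilon^{-c'}$ with $\varepsilon^cd^C\le1/d$. Fix $p$ and let
$y^{4p}=\E\tr(Y^*Y)^{2p}$. If $y\ge1/d$, normalize $(Y^*Y)^p$ and $Y(Y^*Y)^p$
to unit Hilbert--Schmidt vectors $F$ and $F'$. By the Leibniz rule and
H\"older's inequality, their $j$th derivatives have norm
$\prec d^{C_j}(1+1/y)^j$, so they are tame with exponents independent of $p$.
Jensen's inequality gives $y\le\|YF\|=\av{F',YF}$. Thus $y\prec a+1/d$ in
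either case. Apply Markov's inequality with $p$ large.
\end{proof}

\section{Analysis in a narrow energy window}

Fix $\kappa>0$; constants may now depend on it. We call $E_0\in[-C_0,C_0]$ a
\emph{bulk energy} if $\E\im\av{G(E_0+iy)}\ge\kappa$ for all $0<y\le1$. Here
and in the following proposition, all operators act on the fermionic space.

\begin{prop}\label{first}
There is a negative power $\eta_0$ of $\ell$ with the following properties.

(a) If $|E|\le C_0+1$ and $\eta\ge\eta_0^2$, then $\|S[\im G]\|+\im\av G\le C$
w.h.p.

(b) Let $E_0$ be a bulk energy and $|E-E_0|\le2\eta_0^{1/3}$. Then
$\im\av G\ge c$ w.h.p.\ for $\eta_0^2\le\eta\le1$. There are bounded
deterministic numbers $J\ge c$, $\gamma$, $\gamma'$, independent of $z$, with
$\rho:=\im\gamma=\im\gamma'\ge c$, such that for $\eta_0^2\le\eta\le2\eta_0$
\begin{equation}
|\av G-\gamma'|+\|x^{1/2}(S[G]-J\gamma)x^{1/2}\|
+\|[x^{1/2}A_aGA_bx^{1/2}]_{b,a}\|\prec\eta_0^{1/6}\ ,
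\label{p1}
\end{equation}
and, simultaneously for all $Z$, with $\tilde Z=x^{1/2}Zx^{1/2}$,
\begin{equation}
\eta^{-1}\|x^{1/2}(S[\tilde Z]-J\av{\tilde Z})x^{1/2}\|_\HS
\prec\eta_0^{1/6}\|Z\|_\HS\ .
\label{p2}
\end{equation}
\end{prop}

The proof occupies this section. We take $\varepsilon=1/\ell$ and
$d\ge\eta_0^{-2}$. The exponent of $\eta_0$ is chosen last, so small that the
errors in Lemma~\ref{test} remain negligible after multiplication by the fixed
powers of $1/\eta_0$ that occur.

\subsection*{One particle and the others}

Let $P$ antisymmetrize all particles, and $P'$ particles $2,\dots,m$. From now
until the end of the section $H$ and $G$ act on the range of $P'$, where they
commute with $P$. This space has dimension $mN(1+O(1/\ell))$. Operators are
extended by zero to the tensor space when necessary. Let $\cA$ be the algebra
of operators that do not act on particle~1. Write $\tr_I$ for the normalized
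partial trace over the particles $I$, tensored with the identity.

Split $A_a=A_a'+A_a''$, where $A_a'$ collects the tuples that contain
particle~1, and put $H''=\sum g_aA_a''\in\cA$. Each position of particle~1 in
the tuple contributes to $A_a'$ a term $b_\mu^{(1)}Q_c$. Here $Q_c\in\cA$ is
hermitian, and $c$ lists the rank, the position, and the remaining indices.
Define
\begin{equation}
S'[Y]=\sum_cQ_cYQ_c
=\sum_kk\,v_k^2\Bigl(\frac{(m-1)!}{(m-k)!}\Bigr)^2P'(\tr_{2\dots k}Y)P'\ ,
\qquad Y\in\cA\ .
\label{sprime}
\end{equation}
The $k$th term is a multiple of the covariance of the $(k-1)$-body ensemble of
$m-1$ fermions. By eq.~(25) of \cite{brw2}, its eigenvalues are proportional
to $\binom{m-1-s}{k-1}\binom{\ell-m+k-s}{k-1}$, $0\le s\le m-1$, and only the
scalars have $s=0$. Since some $k\ge2$ occurs,
\begin{equation}
S'[1]=s_0\ge c\ ,\qquad 0\le S'\le(1-c)s_0\ \text{ on traceless operators.}
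\label{gap}
\end{equation}
For $Z=PZP$ we have similarly
\begin{equation}
S[Z]=P\,S''[\tr_1Z]\,P\ ,
\label{spp}
\end{equation}
where $S''$ is eq.~(\ref{sprime}) with the $k$th term multiplied by $m^2/k$.

Let $\bB F=(B_bF)_b$, where $B$ is either of the families $b_\mu^{(1)}$ and
$A_b'$. Suppose $Y$ does not act on particle~1; it may act on $b$ and on other
auxiliary indices. Then
\begin{gather}
\Bigl\|\sum_aA_a'Y\bB F_a\Bigr\|^2\le C\ell^{-2}\|Y\|^2\sum_a\|F_a\|^2\ ,
\label{peak}\\
\Bigl\|\sum_aA_a'YA_a''\Bigr\|+\Bigl\|\sum_aA_a'YA_a'-S'[Y]\Bigr\|
\le C\ell^{-1}\|Y\|\ ,
\label{cross}\\
\Bigl\|\sum_a\xi_aA_a^u\Bigr\|_2^2\le C\ell^{-2}\sum_a|\xi_a|^2\ .
\label{gram}
\end{gather}
The first holds because $[b_\mu b_\nu]_{\nu,\mu}$ is hermitian with square
$\ell^{-2}$. In the second, each term left over has a position in which
particle~1 is paired with a particle $j\ne1$, and
$\sum b_\mu^{(1)}Yb_\mu^{(j)}$ is $Y/\ell$ times a swap. In both, the other
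factors form a row and a column of bounded norm. The third is the
orthogonality of the $b_\mu$.

\subsection*{The Dyson equation}

By \cite{hrs} there is a unique $M\in\cA$ with $\im M>0$ and
\begin{equation}
M^{-1}=H''-z-S'[M]\ ,
\end{equation}
and it obeys $\|M\|\le1/\eta$. Put $M_+=M$, $M_-=M^*$, and
\begin{equation}
\Gamma=\im M\ ,\qquad \Sigma=\eta+S'[\Gamma]\ ,\qquad
\cT_{\sigma\sigma'}[Z]=S'[M_\sigma^*ZM_{\sigma'}]\ .
\end{equation}
Then $\Gamma=M^*\Sigma M=M\Sigma M^*$ and
$\cT_{\sigma\sigma}[\Sigma]=\Sigma-\eta$. Below, ``cb'' refers to the
completely bounded norm.

\begin{lemma}\label{dyson}
(i) $\|\tr_{2\dots k}M\|\le C$ whenever $v_k>0$; hence $\|S'[M]\|\le C$.

Suppose now that $\|H''\|+|z|\le C$ and $\tr\Gamma\ge\kappa/4$.

(ii) The norms of $M^{\pm1}$, $\Gamma^{\pm1}$, $\Sigma^{\pm1}$ are at most
$(\log\ell)^C$.

(iii) For $\sigma\ne\sigma'$, the map $(1-\cT_{\sigma\sigma'})^{-1}$ is bounded
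by $(\log\ell)^C$ in the cb norm and on $L^2(\cA)$. If $\eta\le\ell^{-c}$, the
same holds for $\sigma=\sigma'$ on the subspace $\tr\Gamma Y=0$.
\end{lemma}

\begin{proof}
(i) Let $M_1=\tr_{2\dots k}M$ and $\Gamma_1=\tr_{2\dots k}\Gamma$. We have
$\Gamma\ge cM^*\Gamma_1M$, so the Schwarz inequality gives
$\Gamma_1\ge cM_1^*\Gamma_1M_1$. The same holds with $M^*$ in place of $M$.
Thus conjugation by $\Gamma_1^{1/2}$ makes both $M_1$ and $M_1^*$ bounded.
The hermitian matrices $\re M_1$ and $\im M_1$ therefore have bounded spectral
radius.

(ii) By (i), $M^{-1}$ and $\Sigma$ are bounded. It suffices to bound $\Sigma$
from below, since $\|M\|\le\|\Sigma^{-1}\|$. Let $q$ be the spectral projection
of $\Sigma$ on $[0,y]$, and $\phi(y)=\tr q$. Let $p$ be that of $\Gamma$ on
$[0,y/\delta]$, where $\delta$ is a small constant. Then
\begin{equation}
\tr p\le\phi(Cy/\delta)\ ,\qquad \tr(q\,S'[1-p])\le\delta\tr q\ .
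\label{pq}
\end{equation}
We draw two consequences from the second inequality.

First, eq.~(\ref{gap}) gives
\[
\tr q\,(1-\tr p-C\delta)\le(1-c)[\tr q\,(1-\tr q)\tr p\,(1-\tr p)]^{1/2}\ .
\]
So if $\tr p$ is bounded away from 1 and $\delta$ is small, the ratio
$\tr q/(1-\tr q)$ is at most $1-c$ times the same ratio for $p$.

Second, suppose $q\ne0$, and choose $k\ge2$ with $v_k>0$. The operator
$\tr_{2\dots k}P'$ is a multiple $c_1\ge c$ of the antisymmetrizer of the last
$m-k$ particles. Let $p_1$ be the projection, on those particles, where
$\tr_{2\dots k}p\ge c_1/2$. Its rank is at most $C\ell^{m-k}\tr p$. By
eq.~(\ref{pq}), the $(m-k)$-particle marginal of the $(m-1)$-particle state
proportional to $q$ has mass at least $1-C\delta$ on $p_1$. Its entropy is
thus at most $(m-k)\log\ell+(1-C\delta)\log\tr p+C$. By strong subadditivity,
the entropy of a marginal is concave in the number of particles. So this
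entropy is at least $(m-k)\log\ell+\frac{m-k}{m-1}\log\tr q-C$. It follows that
$\tr q\le C(\tr p)^{1+c}$.

Since $\Sigma\le C$ and $\tr\Sigma\ge c$, we have $\phi(c)\le1-c$. Now divide
$y$ repeatedly by $C/\delta$. The first consequence makes $\phi$ a small
constant in $O(1)$ steps. The second then makes $q$ vanish in
$O(\log\log\ell)$ steps.

(iii) Let $\lesssim$ ignore powers of $\log\ell$. We use the Hilbert norm
$\|Z\|_*^2=\tr\Gamma Z^*\Sigma^{-1}Z$. Put $Z'=\cT_{\sigma\sigma'}[Z]$.
Expanding the square gives
\[
\sum_c\|ZM_{\sigma'}Q_c-\Sigma M_\sigma Q_c\Sigma^{-1}Z'\|_*^2
\le\|Z\|_*^2-\|Z'\|_*^2\ .
\]
By eq.~(\ref{gap}),
$\sum_c\|Z_1Q_c-Q_cZ_2\|_2^2\ge c\min_\xi(\|Z_1-\xi\|_2^2+\|Z_2-\xi\|_2^2)$.
Hence there is a scalar $\xi$ with
\begin{equation}
\|Z-\xi\Sigma M_\sigma M_{\sigma'}^{-1}\|_*^2+\|Z'-\xi\Sigma\|_*^2
\lesssim\|Z\|_*^2-\|Z'\|_*^2\ .
\label{defect}
\end{equation}

If $\sigma\ne\sigma'$, then
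$\Sigma M_\sigma M_{\sigma'}^{-1}-\Sigma=\pm2i\Sigma M_\sigma\Sigma$. Therefore
$\|Z\|_*^2\lesssim\|Z\|_*^2-\|Z'\|_*^2+\|Z-Z'\|_*^2$. By the parallelogram law,
$\cT_0=(1+\cT_{\sigma\sigma'})/2$ contracts by a factor $1-(\log\ell)^{-C}$.

If $\sigma=\sigma'$, put
$\cT_0[Z]=Z'+\eta\tr(M_\sigma M_\sigma^*Z)/\tr\Gamma$. This map fixes $\Sigma$
and preserves its orthogonal complement $\tr\Gamma Z=0$. By
eq.~(\ref{defect}) it contracts there by the same factor.

In both cases all powers of $\cT_0$ have cb norm $\lesssim1$, by complete
positivity and the Schwarz inequality. The cb and Hilbert norms of a map differ
by at most $N^C$, so $\sum_r\cT_0^r$ is $\lesssim1$ in both. In the second
case we return from $\cT_0$ to $\cT_{\sigma\sigma}$ by subtracting a multiple
of $\Sigma$, using $(1-\cT_{\sigma\sigma})[\Sigma]=\eta$.
\end{proof}

Without any hypothesis, $(1-\cT_{\sigma\sigma})^{-1}[1]=\Sigma/\eta$. So all
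the maps $(1-\cT_{\sigma\sigma'})^{-1}$ and their adjoints have cb norm at most
$C\eta^{-C}$. Also
\begin{equation}
\partial_aM=-M(1-\cT_{-+})^{-1}[A_a'']M\ ,\qquad
\partial_zM=M(1-\cT_{-+})^{-1}[1]M\ .
\label{dM}
\end{equation}

\subsection*{Creation and annihilation operators}

Let $\ba=\sum A_a'\partial_a$ and $\ba^*=\sum A_a'\partial_a^*$, so that
$H=H''+\ba+\ba^*$. We call $Y$ a \emph{spectator} if it is regular, does not
act on particle~1, and obeys $\partial_aY=\mathcal L[A_a'']$ for a map
$\mathcal L$ on $\cA$ of cb norm $\prec d^C$. By eq.~(\ref{dM}), $M$ is a
spectator. The class is closed under products, adjoints, traces, $S'$, $S''$,
and $(1-\cT_{\sigma\sigma'})^{-1}$.

A spectator depends on the same Gaussian variables as $\ba$, but this has
little effect. Indeed, a cb map factorizes as
$\mathcal L[A]=Z_1(A\otimes1)Z_2$ with
$\|Z_1\|\|Z_2\|=\|\mathcal L\|_{\rm cb}$ \cite{paulsen}. So eq.~(\ref{cross})
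and its adjoint give $\sum A_a'\partial_aY\approx0$ and
$\sum(\partial_aY)A_a'\approx0$. For tame $F$ we deduce
\begin{equation}
\ba Y\bB F\approx0\ ,\qquad \bB^*Y\ba^*F\approx0\ ,\qquad
\ba Y\ba^*F\approx S'[Y]F\ .
\label{rel}
\end{equation}
The first follows from the product rule and eq.~(\ref{peak}), and the second is
its adjoint. For the third, use eq.~(\ref{cross}) and the identity
\[
\ba Y\ba^*F=\sum_bA_b'YA_b'F+\sum_b\partial_b^*\,\ba YA_b'F
+\ba\sum_b(\partial_bY)A_b'F\ .
\]

Put $T_\sigma=-M_\sigma\ba^*$. On tame vectors, eq.~(\ref{rel}) gives
\begin{equation}
T_\sigma^*YT_{\sigma'}\approx\cT_{\sigma\sigma'}[Y]\ ,\qquad
H-z\approx(1-T_-^*)(M^{-1}+\ba^*)\ .
\label{factor}
\end{equation}
The same holds with $z,M,T_-$ replaced by $\bar z,M^*,T_+$. Since
$T_-^*\Sigma T_-\approx\Sigma-\eta$, the operator
$\Sigma^{1/2}T_-\Sigma^{-1/2}$ and its adjoint contract tame vectors by
$1-c\eta$, up to negligible errors. Hence $(1-T_-^*)\Phi\approx0$ implies
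$\Phi\approx0$. We apply this to $\Phi=(M^{-1}+\ba^*)\Psi-\bB F$, where
$\Psi=G\bB F$, and get
\begin{equation}
\Psi\approx M\bB F+T_+\Psi\ .
\label{out}
\end{equation}
Insert this on both sides of $\av{\Psi,Z\Psi}$, with $Z=(1-\cT_{++})^{-1}[Y]$
for a spectator $Y$. The cross terms are negligible by eq.~(\ref{rel}), so
\begin{equation}
\av{\Psi,Y\Psi}\approx\av{M\bB F,(1-\cT_{++})^{-1}[Y]M\bB F}\ .
\label{quad}
\end{equation}

Now take $B=b^{(1)}$. With Lemma~\ref{test} we obtain
\begin{equation}
\tr_1G\approx M\ ,\qquad
\Omega_j:=\sum_\mu b_\mu^{(j)}Gb_\mu^{(1)}\approx0\quad(j\ne1)\ ,
\label{local}
\end{equation}
and likewise for $G^*$. For the first, apply $\bB^*$ to eq.~(\ref{out}). For
the second, use eq.~(\ref{quad}) with $Y=[P'b_\nu^{(j)}b_\mu^{(j)}P']_{\nu,\mu}$.
The left side is $\|\Omega_jF\|^2$. On the right,
$M^*(1-\cT_{++})^{-1}[Y]M=\sum_iZ_i^*YZ_i$, with $Z_i\in\cA$ and
$\sum Z_i^*Z_i\le C\eta^{-3}$. Each $\sum_\mu b_\mu^{(j)}Z_ib_\mu^{(1)}$ is a
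swap times $Z_i/\ell$, so the right side is at most $C\ell^{-2}\eta^{-3}$ for
unit $F$.

If $\pi_j$ swaps particles 1 and $j$, then $\Omega_j=\pi_j\tr_1(\pi_jG)$ and
$P=m^{-1}(1-\sum_j\pi_j)P'$. Therefore
\begin{equation}
\tr_1(PG)\approx M/m\ ,\qquad \av{PG}\approx\tr M\ ,\qquad
S[PG]\approx PS''[M]P/m\ .
\label{ferm}
\end{equation}

We need one more consequence of eq.~(\ref{factor}). Suppose the hypotheses of
Lemma~\ref{dyson}(ii) hold w.h.p. Let $F=\eta GF_0$, with $F_0$ a tame unit
vector. Then
\begin{equation}
F=F_++F_-\ ,\qquad \|F_\sigma\|\prec1\ ,\qquad
\|F_\sigma-T_\sigma F_\sigma\|\prec\eta^{1/2}\ ,
\label{split}
\end{equation}
up to negligible errors, where
$F_\pm=\pm(2i\Sigma)^{-1}(M_\mp^{-1}+\ba^*)F$. Indeed $\ba^*$ is bounded on tame
vectors by eq.~(\ref{rel}), and eq.~(\ref{factor}) gives
$\|(1-T_\sigma^*)\Sigma F_\sigma\|\le\eta$. Finally,
$\|\Sigma^{1/2}(1-T_\sigma)F_\sigma\|^2\le
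2\re\av{(1-T_\sigma^*)\Sigma F_\sigma,F_\sigma}$.

\subsection*{Proof of Proposition~\ref{first}}

Part (a) follows from eq.~(\ref{ferm}) and Lemma~\ref{dyson}(i).

By eqs.~(\ref{gram}) and (\ref{dM}), $\tr M$ and $\tr(\Gamma S''[M])$ have
gradient $O(\eta^{-C}/\ell)$, so they concentrate about their means. Thus
$\tr\Gamma\ge\kappa/2$ w.h.p.\ at $E_0+iy$ for $\eta_0^2\le y\le1$. By
Lemma~\ref{dyson}, $\|\partial_zM\|\le(\log\ell)^C$ as long as
$\tr\Gamma\ge\kappa/4$. Hence the lemma applies for $|E-E_0|\le2\eta_0^{1/3}$
at all these heights. In particular $\|\tr_1|G|\,\|\prec1$. For
$\eta\le2\eta_0$, the matrix $M$ differs by $\prec\eta_0^{1/3}$ from its value
at $E_0+i\eta_0$. At that point we define
\[
\gamma'=\E\tr M\ ,\qquad
J=\frac{\E\tr(\Gamma S''[\Gamma])}{m\rho^2}\ ,\qquad
J\gamma=\frac{\E\tr(\Gamma S''[M])}{m\rho}\ ,
\]
with $\rho=\im\gamma'$. This takes care of the first term of eq.~(\ref{p1}).

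\emph{The second term.} Let $Y=(\tr\Gamma)S''[M]-\tr(\Gamma S''[M])$. By
Lemma~\ref{dyson}, $Z=(1-\cT_{\sigma\sigma'})^{-1}[Y]$ has norm $\prec1$. For
two vectors as in eq.~(\ref{split}),
\[
\av{F'_\sigma,YF_{\sigma'}}\approx\av{F'_\sigma,ZF_{\sigma'}}
-\av{T_\sigma F'_\sigma,ZT_{\sigma'}F_{\sigma'}}\prec\eta^{1/2}\ .
\]
So $\|xYx\|\prec\eta^{1/2}$ by Lemma~\ref{test}. Splitting the spectrum at
$x=\eta^{1/3}$ gives $\|x^{1/2}Yx^{1/2}\|\prec\eta^{1/6}$. Now use
eq.~(\ref{ferm}).

\emph{The third term.} For $b$ of rank $k$ we have $A_bP=(m/k)PA_b'P$, so it
suffices to treat $\mathsf T=[A_aGA_b']_{b,a}$. Take $B=A'$ and a tame unit
vector $F=(F_a)$. By eqs.~(\ref{out}), (\ref{peak}) and (\ref{rel}),
$\mathsf TF\approx Y\Psi$, where $Y$ is the row $(A_a'')$.

Let $Z$ be $Y$ or $Z_\sigma=(1-\cT_{\sigma+})^{-1}[Y]$. By eq.~(\ref{gram}), the
row $(\tr\Gamma A_a'')$ and the matrix $[\tr\Gamma Z_a^*Z_{a'}]$ are negligible.
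Lemma~\ref{dyson} gives $\|Z\|\prec1$, and then, with eq.~(\ref{quad}),
$\|Z\Psi\|\prec1$. For $F'_\sigma$ as in eq.~(\ref{split}), we get from
eqs.~(\ref{factor}) and (\ref{out})
\[
\av{F'_\sigma,Y\Psi}\approx\av{F'_\sigma-T_\sigma F'_\sigma,Z_\sigma\Psi}
\prec\eta^{1/2}\ .
\]
Thus $\|\mathsf T\|\prec1$ and $\|x\mathsf T\|\prec\eta^{1/2}$, whence
$\|x^{1/2}\mathsf T\|\prec\eta^{1/4}$.

\emph{Eq.~(\ref{p2}).} Let $(G_i,M_i)$, $i=1,2$, each be $(G,M)$ or
$(G^*,M^*)$. For tame functions $Y,Y'$ with values in $L^2(\cA)$, put
$I(Y')=\E\tr G_2Y'G_1Y$. Write the trace as
$\sum_\nu\tr b_\nu^{(1)}G_2Y'\,G_1b_\nu^{(1)}Y$, apply eq.~(\ref{out}) to
$G_1b_\nu^{(1)}Y$, and integrate by parts. This gives
\[
I(Y')\approx\E\tr M_2Y'M_1Y-\sum_a\E\tr\partial_a(G_2Y'M_1)A_a'G_1Y\ .
\]
The sum $\sum_a\partial_a(Y'M_1)A_a'$ is negligible in $L^2$, by the
orthogonality of the $b_\mu^{(1)}$. The derivative of $G_2$ produces
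$\sum_aA_aG_2Y'M_1A_a'$. Move the factor $b_\mu^{(1)}$ of $A_a'$ next to $G_2$,
and sum over $\mu$. By eq.~(\ref{local}), the result is
$\approx S'[M_2Y'M_1]$. Hence
\[
I(Y'-S'[M_2Y'M_1])\approx\E\tr M_2Y'M_1Y\ .
\]
By Lemma~\ref{test} this holds w.h.p.\ without expectations, as a relation
between bilinear forms on $L^2(\cA)$. Lemma~\ref{dyson} now gives
$\tr(\im G\,Y^*\im G\,Y)\prec\|Y\|_2^2$, simultaneously for all $Y\in\cA$ with
$\tr\Gamma Y=0$.

For such $Y$ we have $\|xYx\|_2^2\prec\eta^2\|Y\|_2^2$. We also have
$\|x^{1/2}Y\|_2^2+\|Yx^{1/2}\|_2^2\prec\eta\|Y\|_2^2$, because
$\|\tr_1|G|\,\|\prec1$. The eigenvalues of $x$ obey
$x_ix_j\le\eta^{1/3}(x_i+x_j)+\eta^{-2/3}x_i^2x_j^2$, and so
$\|x^{1/2}Yx^{1/2}\|_2^2\prec\eta^{4/3}\|Y\|_2^2$. By duality,
\[
\eta^{-1/2}\bigl\|\tr_1\tilde Z-\Gamma\tr\tilde Z/\tr\Gamma\bigr\|_2
\prec\eta^{1/6}\|Z\|_2\ ,
\]
while $\eta^{-1/2}|\tr\tilde Z|\prec\|Z\|_2$. By eq.~(\ref{spp}),
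$\Tr\tilde Z'S[\tilde Z]=\Tr(\tr_1\tilde Z')S''[\tr_1\tilde Z]$. Substituting
for both partial traces gives eq.~(\ref{p2}). \qed

\section{Diagrams}

We return to the fermionic space and fix a bulk energy $E_0$. To remove the
real difference $\gamma-\gamma'$, we append $\lfloor N|\gamma-\gamma'|\rfloor$
states of energy $e=E_0+\mathrm{sgn}(\gamma-\gamma')$, on which the $A_a$
vanish. Put
\begin{equation}
H(r)=\sqrt r\,H\oplus e\ ,\qquad 1-\eta_0^{1/2}\le r\le1\ .
\end{equation}
The new states lie far from $E_0$, and they change $\av G$ from $\gamma'$ to
$\gamma$. We keep the normalization $\av Y=N^{-1}\Tr Y$. With fresh Gaussians,
$H(r)$ has the law of $H(r-t)+\sqrt t\sum g_aA_a$.

The following definitions apply to any hermitian $H$ on the enlarged space, and
to any family obtained from the $A_a$ by subtracting real scalars. We continue
to call such a family $A_a$, and its covariance $S$. The family \emph{centered
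at $z$} is
\begin{equation}
A_a-\alpha_a(z)\ ,\qquad \alpha_a(z)=\av{A_a\im G}/\av{\im G}\ .
\end{equation}
Let $W_\beta$ be a hermitian basis with $\sum W_\beta YW_\beta=\av Y$. Let
$X_\mu$ run over the $A_a$, with sign $s_\mu=1$, and over the
$\sqrt J\,W_\beta$, with sign $s_\mu=-1$. The difference from the GUE
covariance is
\begin{equation}
R[Y]=\sum_\mu s_\mu X_\mu YX_\mu=S[Y]-J\av Y\ .
\end{equation}

Put $n=N\eta$, $\hat G=\eta G$, and $\hat X_\mu=\eta^{-1/2}X_\mu$. We call
$\hat X_\mu$ a \emph{leg}. A \emph{loop} is $n^{-1}\Tr$ of a cyclic word in
$\hat G$, $\hat G^*$, and legs, in which no two legs are adjacent and some two
resolvents are. A \emph{diagram} is a product of loops whose legs are paired by
\emph{chords}; each chord carries a sum $\sum_\mu s_\mu$. Let
\begin{equation}
\xi_1=\av G-\gamma\ ,\qquad \xi_p=n^{-1}\Tr\hat G^p\quad(p\ge2)\ .
\end{equation}
We say that the family is \emph{$\theta$-good} at $z$ if each $\xi_p$ is
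$\prec\theta^{1/4}$ and each diagram with $j$ chords is $\prec\theta^j$. We
always take $n^{-2}\le\theta\le N^{-c}$.

By partial fractions, a product of two or more resolvents is a combination of
$\hat G\hat G^*=\im\hat G$ and of pure powers $\hat G^p$, $\hat G^{*p}$ with
$p\ge2$. So a loop without legs is a constant plus a combination of the $\xi_p$
and their conjugates.

\begin{lemma}\label{center}
Suppose $\xi_p\prec\theta^{1/4}$ for all $p$. Suppose also that, after some
scalar is subtracted from each $X_\mu$, diagrams with $j$ chords are
$\prec\theta^j$. Then the family centered at $z$ is $\theta$-good.
\end{lemma}

\begin{proof}
The centering map
$\hat X\mapsto\hat X-n^{-1}\Tr(\hat G\hat G^*\hat X)/\im\av G$ kills scalars.
Applied to all legs, it turns a diagram into a bounded combination of diagrams
with equally many chords. It remains to undo it on the $W_\beta$. This changes
$\sum\hat W_\beta\otimes\hat W_\beta$ by $O(n^{-2})$ times a combination of
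$1\otimes1$, $\hat G\hat G^*\otimes1$, and $1\otimes\hat G\hat G^*$. Each such
term trades a chord for a factor $n^{-2}\le\theta$.
\end{proof}

We now relate diagrams to norms. Let $B_\mu=x^{1/2}\hat X_\mu x^{1/2}$. An
\emph{edge} is $x^{-1}$ times a nonempty product of factors $\hat G,\hat G^*$.
We say that the \emph{norm bounds} hold with parameter $\varepsilon\ge1/n$ if,
for every edge $f$,
\begin{gather}
\sum B_\mu^2\prec x+\varepsilon\ \text{ as operators},\qquad \Tr x\prec n\ ,
\label{n1}\\
\|[B_\mu fB_\nu]_{\nu,\mu}\|+\Bigl\|\sum s_\mu B_\mu fB_\mu\Bigr\|
\prec\varepsilon\ ,
\label{n2}\\
\Bigl\|\sum s_\mu B_\mu\otimes B_\mu\Bigr\|
+\Bigl\|\sum s_\mu B_\mu\otimes B_\mu^T\Bigr\|\prec\varepsilon\ .
\label{n3}
\end{gather}
The last norm is that of $Z\mapsto\sum s_\mu B_\mu ZB_\mu$ on Hilbert--Schmidt
space. It implies $\sum_\mu|\av{u,B_\mu v}|^2\prec\varepsilon$ for unit vectors,
since the $W_\beta$ contribute $O(1/n)$. The next lemma is proved in the
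Appendix.

\begin{lemma}\label{comb}
Let $B_\mu$ be hermitian matrices of dimension $D$, with signs $s_\mu$. Let
$\Lambda\ge1$ and $D^{-1}\le\varepsilon\le D^{-1/w}$, with $w$ an integer.
Suppose $\|\sum B_\mu^2\|\le\Lambda$, and
$\sum|\av{u,B_\mu v}|^2\le\varepsilon$ for unit vectors. Suppose the left sides
of eqs.~(\ref{n2}) and (\ref{n3}) are at most $\varepsilon$, for $f$ in a set
$\mathcal F$ of matrices of norm at most $\Lambda$. Consider a product of traces
$\Tr(f_0Bf_1B\cdots B)$, where $f_0$ has trace norm at most $\Lambda$, the other
$f_i$ lie in $\mathcal F$, and the $B$'s are paired by $j$ chords. Its absolute
value is at most $D\Lambda^{3j}\varepsilon^{cj}$, where $c>0$ depends only on
$w$.
\end{lemma}

Every loop has an edge with at least two resolvents. Its trace norm is at most
$\Tr x\prec n$, so divided by $n$ it can serve as $f_0$. Thus the norm bounds
make a diagram $\prec N\varepsilon^{cj}$. Applying this to a high power of the
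diagram removes the factor $N$.

\begin{lemma}\label{start}
There is a negative power $\theta_0$ of $N$ such that, for
$|E-E_0|\le\eta_0^{1/3}$ and $\eta_0^{3/2}\le\eta\le\eta_0$, the centered family
of $H(r)$ is $\theta_0$-good.
\end{lemma}

\begin{proof}
We check the norm bounds for the uncentered family, with
$\varepsilon=\eta_0^{1/6}$. The factor $\sqrt r$ only rescales $z$ and $G$ by
$1+O(\eta_0^{1/2})$. On the appended states $x=O(\eta)$, so their direct
contribution to eqs.~(\ref{n2}) and (\ref{n3}) is $\prec\eta^{1/2}$.

Eq.~(\ref{n1}) follows from Proposition~\ref{first}(a). For $f=\hat G/x$,
eq.~(\ref{n2}) follows from eq.~(\ref{p1}), except for blocks in which one of
the two letters is a $W_\beta$. The squared norm of such a block is at most that
of a Gram matrix of the other letters, which is $O(\eta^{-C}\ell^{-2})$ by
eq.~(\ref{gram}). Partial fractions and Cauchy's formula give the other edges,
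and the bounds on $\xi_p$. The first norm in eq.~(\ref{n3}) is $O(1/\ell\eta)$,
because $\|\sum b_\mu\otimes b_\mu\|=1/\ell$. The second is eq.~(\ref{p2}). Now
apply Lemmas~\ref{comb} and \ref{center}.
\end{proof}

From now on we put
\begin{equation}
\theta(\eta)=\theta_0+(N\eta)^{-2}\ .
\end{equation}

\begin{lemma}\label{norms}
Let $|E-E_0|\le\eta_0^{1/3}$. Suppose that for every $y\in[\eta,\eta_0]$ the
centered family of $H(r)$ is $\theta(y)$-good at $E+iy$. Then the family
centered at $z$ obeys the norm bounds with $\varepsilon=\theta(\eta)^{1/10}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta(\eta)$. A sum over a pair of $\hat W_\beta$ either cuts one
loop into two, or joins two loops with a factor $n^{-2}$. (A piece with only one
resolvent is the bounded number $\av G$ or its conjugate.) So a diagram with $j$
chords remains $\prec\theta^j$ if it also contains pairs of legs summed without
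signs, or summed over the $A_a$ only.

First insert an extra $x^{1/2}$ at each outer end of the operators in
eqs.~(\ref{n2}) and (\ref{n3}). For the three signed sums $Y$, the quantity
$\Tr(Y^*Y)^p$ is then $n$ or $n^2$ times a diagram with $2p$ chords. So their
norms are $\prec\theta$. In particular
\begin{equation}
\|xR[G]x\|+\eta\|xR[G^2]x\|\prec\theta\ ,\qquad
\|xR[xZx]x\|_\HS\prec\theta\eta\|Z\|_\HS\ .
\label{sharp}
\end{equation}
For the block matrix $\mathsf T$ of eq.~(\ref{n2}), write the sum over $\nu$ in
$\mathsf T^*\mathsf T$ as a chord plus twice its $W$ part. The first piece has
norm $\prec\theta$, by the same moment argument. The second is $x^2$ times a
Gram matrix. The trace of the $p$th power of that matrix is a ring of $p$ loops,
which is $\prec(\theta+n^{-2})^{p-1}$. Hence $\|\mathsf T\|\prec\theta^{1/2}$.

It remains to remove the extra weights. The derivative $\partial_z\alpha_a$ is a
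bounded multiple of $\av{(A_a-\alpha_a)G^2}$. The sum of its squares is
$\eta^{-1}$ times a bounded diagram, so
\begin{equation}
|\nabla_z\alpha|\prec\eta^{-1/2}\ .
\label{dalpha}
\end{equation}
Also $|\alpha(E+i\eta_0)|^2\prec\eta_0$ by eq.~(\ref{gram}). Thus
$|\alpha(E+iy)-\alpha(z)|^2\prec y$ for $y\le\eta_0$, and
$|\alpha(z)|^2\prec\eta_0$.

For $y=2^i\eta$, let $P_y$ project on $y\le|H-z|<2y$. We claim
\begin{equation}
\|P_yS[P_{y'}]P_y\|\prec y'+\theta^{1/2}y\ .
\label{shell}
\end{equation}
Indeed, let $y''=\max(y',\theta^{1/2}y)$ and use
$P_{y'}\le Cy''\im G(E+iy'')$. If $y''\le\eta_0$, apply eq.~(\ref{sharp}) at
height $y''$, where the weight is at least $c\theta^{1/2}$ on $P_y$. Otherwise
apply Proposition~\ref{first}(a). The change of centering costs $\prec y''$.
The $W_\beta$ obey eq.~(\ref{shell}) too, since $\av{P_{y'}}\le Cy'$.

There are $O(\log N)$ shells, so eq.~(\ref{shell}) gives
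$\sum B_\mu^2\prec x+\theta^{1/2}$. This proves eq.~(\ref{n1}). Now split each
outer end in eqs.~(\ref{n2}) and (\ref{n3}) at $x=\theta^{1/5}$. If some end has
$x<\theta^{1/5}$, factor the operator into a row and a column of $B$'s; its norm
is $\prec\theta^{1/10}$. Otherwise remove the extra weights, at most four of
them, to get $\prec\theta^{1/2-2/5}$.
\end{proof}

\section{Descent to the level spacing}

Passing from diagrams to norms and back worsens the exponent. We therefore use
the norms only to bound the remainder of an expansion of high order. The
diagrams themselves pass from one scale to the next without loss.

\begin{lemma}\label{step}
Fix a small $\delta>0$, and let $K$ be a sufficiently small power of $N$,
depending on $\delta$. Let $\eta'=\eta/K\ge N^{-1+\delta}$. Suppose a family for
$H$ is $\theta(\eta)$-good at $z$, and obeys the norm bounds with
$\varepsilon=N^{-\delta/10}$. Put
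\[
t=(\eta-\eta')/J\rho\ ,\qquad z'=z-tJ\gamma\ .
\]
Then, with fresh Gaussians, the centered family of $H+\sqrt t\sum g_aA_a$ is
$\theta(\eta')$-good at $z'$.
\end{lemma}

\begin{proof}
Condition on $H$ and write $\theta=\theta(\eta')$. We interpolate with a GUE
increment,
\begin{equation}
H_u=H+\sqrt t\sum_\mu c_\mu g_\mu X_\mu\ ,\qquad 0\le u\le1\ ,
\label{interp}
\end{equation}
where $c_\mu=\sqrt u$ for the $A_a$, and $c_\mu=\sqrt{1-u}$ for the $W_\beta$.

\medskip\noindent
\emph{A rough bound for all $u$.} Put $\Xi=(t/\eta)^{1/2}\sum c_\mu g_\mu B_\mu$.
For $|w-z|\le C\eta$ and $\im w>0$, let
\[
\cG(w)=\eta x^{-1/2}(H_u-w)^{-1}x^{-1/2}=[x(H-w)/\eta+\Xi]^{-1}\ .
\]
Let $\chi$ project on $x<N^{-\delta_1}$, with $\delta_1>0$ arbitrary. By
eq.~(\ref{n1}) and the matrix Khintchine inequality, $\|\Xi\|\prec1$, and
$\|\chi\Xi\chi\|=o(1)$ w.h.p. On the range of $\chi$ we have
$|x(H-w)/\eta|=1+o(1)$. So $\cG^{-1}\psi=\varphi$ implies
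$\|\chi\psi\|\prec\|\varphi\|+\|(1-\chi)\psi\|$. Taking imaginary parts also
gives $\av{\psi,x\psi}\le(\eta/\im w)\|\psi\|\|\varphi\|$. Together these yield
\begin{equation}
\|\cG(w)\|\prec\eta/\im w\ .
\label{cG}
\end{equation}

Now take $w=z'+\zeta$ with $|\zeta|\le\eta'/2$, and put $U=\eta G(z+\zeta)/x$.
A finite Taylor expansion in $\zeta$ shows that $U$ and $U^*xU$ obey
eq.~(\ref{n2}), and that $\av{G(z+\zeta)}-\gamma\prec\varepsilon$. Write
$\Xi=\ba+\ba^*$ with $\ba=(t/\eta)^{1/2}\sum c_\mu B_\mu\partial_\mu$, and let
$T=-U\ba^*$.

Consider polynomials in $g$ of degree at most $\varepsilon^{-1/10}$. For $f=U$
or $U^*xU$, normal ordering and eq.~(\ref{n2}) give
$\ba f\ba^*=tJ\eta^{-2}\av{xf}x$ on these, with an error
$\prec\varepsilon^{9/10}$. With the same error,
\[
\cG^{-1}=(1+\ba U)(U^{-1}+\ba^*)\ ,\qquad
T^*xT=\frac{\eta-\eta'}{\eta+\im\zeta}\,x\le\Bigl(1-\frac1{2K}\Bigr)x\ .
\]
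Also $T^*T\prec\varepsilon^{-1/10}(x+\varepsilon)$ by eq.~(\ref{n1}). So $T$
contracts the form $x+\varepsilon^{1/2}$ by the factor $1-1/4K$.

Let $F$ be a unit vector of degree at most $\varepsilon^{-1/10}/2$. Put
$\bB F=(B_\nu F)_\nu$ and $\Psi=\sum_{i<K\log^2N}T^iU\bB F$. Then
$\|\Psi\|\prec K\varepsilon^{-1/20}$, and
$\|\cG^{-1}\Psi-\bB F\|\prec\varepsilon^{1/2}$. By eq.~(\ref{cG}), $\cG\bB F$
therefore agrees with $U\bB F+T\Psi$, up to $\prec K\varepsilon^{1/2}$, when
paired with a tame unit vector. A row of $B$'s applied to $T\Psi$ gives
$\prec\varepsilon^{1/2}$, again by eq.~(\ref{n2}). Any tame vector can be
truncated to this degree with negligible error. So Lemma~\ref{test}, with
$d_0=K$, shows that $f=\cG(w)$ obeys eq.~(\ref{n2}) with $\varepsilon^c$ in
place of $\varepsilon$.

Write a diagram of $H_u$ at $z'$ in terms of the old $B_\mu$. By partial
fractions and Cauchy's formula, the matrices between them are bounded averages
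of $\cG(w)$ and $\cG(w)^*$. One that comes from two or more resolvents contains
a factor $x$, and so has trace norm $\prec K^Cn$. By Lemma~\ref{comb}, a diagram
with $j$ chords is
\begin{equation}
\prec N^C(K^C\varepsilon^c)^j\ .
\label{rough}
\end{equation}
The first exponent depends only on the number of loops without legs. The other
two do not depend on the diagram or on $K$.

\medskip\noindent
\emph{The sharp bound for $u=0$.} Add the GUE increment as a matrix Brownian
motion over times $0\le s\le t$. Move the spectral parameter along
$z_s=z-sJ\gamma$, and normalize all loops at $z_s$. In the time
$\tau=\log(\eta/\im z_s)\le\log K$, It\^o's formula gives the following drift for
a product of normalized traces.
\begin{enumerate}
\item A trace with $q$ resolvents and $L$ legs is multiplied by $-(q-1-L/2)$.
\item Any one resolvent is squared, with a factor $\xi_1/\rho$ or
$\bar\xi_1/\rho$.
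\item Any two resolvents in one trace cut it in two, with a factor $1/\rho$.
Both resolvents appear in both pieces.
\item Any two resolvents in different traces are doubled and join the traces,
with a factor $1/\rho n^2$.
\end{enumerate}

Consider first $\xi_p$. While $|\xi_1|\le1$, all $\xi_p$ are bounded, and their
quadratic variations grow at the rate $O(n^{-2})$. The drift of $\xi_1$ is
$\xi_1\xi_2/\rho$. For $p\ge2$ it is $-(p-1)\xi_p+O(|\xi_1|)$, plus products
$\xi_i\xi_{p+2-i}$ with $2\le i\le p$. Stop when $|\xi_1|+|\xi_2|$ reaches
$1/\log N$. The Burkholder and Gronwall inequalities give
$\xi_p\prec\theta^{1/4}$ successively for $p=1,2,\dots$, so w.h.p.\ the process
does not stop.

Call $\pi_\mu=n^{-1}\Tr\hat G\hat G^*\hat X_\mu$ a \emph{pendant}, and
$\hat X_\mu-\pi_\mu/\rho$ a \emph{reduced leg}. A \emph{monomial} $\cM$ is a
product of loops with reduced legs, $p$ pendants, and $h$ factors $\xi_i$ or
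$\bar\xi_i$, with the indices paired by $j$ chords. We require each loop to have
a leg, and a loop with only one leg to contain only $\hat G$ or only $\hat G^*$.
Any other product is brought to this form by partial fractions and the identity
\begin{equation}
n^{-1}\Tr\hat G\hat G^*(\hat X_\mu-\pi_\mu/\rho)=-\pi_\mu\im\xi_1/\rho\ .
\label{tad}
\end{equation}
We claim that
\begin{equation}
|\E\cM|\prec\mathrm{wt}(\cM):=\theta^{j+h/4}e^{p\tau/2}\ .
\label{weight}
\end{equation}
At $\tau=0$ this is the hypothesis.

Call a term in the drift of $\cM$ \emph{light} if its coefficient times its
weight is $O(K^C\theta^{1/4})\,\mathrm{wt}(\cM)$. Terms of types 2 and 4 are
light. Indeed, the former gain a $\xi$, and the latter gain $n^{-2}\le\theta$
while losing at most two $\xi$'s. Restoring the reduced legs creates only
boundedly many pendants. The drift of $\pi_\mu$ is $\pi_\mu/2$ plus terms of
type~2, and $\hat X_\mu$ grows at the same rate $1/2$. So the pendants inside
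reduced legs add only light terms.

Call a monomial \emph{simpler} than $\cM$ if it has the same $j,h,p$, and either
more loops, or equally many loops and fewer resolvents in them. There are at
most $2j$ loops, so this order is well founded. A cut with legs on both sides
gives simpler or light terms, by eq.~(\ref{tad}). So does a cut whose legless
side has three or more resolvents. If the legless side has two resolvents, the
other side is the original loop. The coefficient is then $1+\im\xi_1/\rho$ for a
pair $\hat G\hat G^*$, and a multiple of $\xi_2$ or $\bar\xi_2$ otherwise. Cuts
of a factor $\xi_i$ are light.

For $L\ge2$ a loop has at most $q-L$ adjacent conjugate pairs, so it reproduces
itself at a rate at most $(q-L)-(q-1-L/2)\le0$. For $L=1$ the rate is $3/2-q<0$.
The drift of $\cM$ is therefore $c_\cM\cM$, with a real constant $c_\cM\le p/2$,
plus simpler and light terms.

Suppose $|\E\cM|\prec\Phi\,\mathrm{wt}(\cM)$ for all monomials with a given $j$.
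This is true for $\Phi=N^{Cj}$, because $\|\hat G\|\le1$ and
$\xi_i\prec\theta^{1/4}$. Integrating the drift, by induction in the order just
defined, replaces $\Phi$ by $1+K^C\theta^{1/4}\Phi$. Finitely many repetitions
prove eq.~(\ref{weight}).

\medskip\noindent
\emph{From $u=0$ to $u=1$.} Evaluate $\cM$ for $H_u$ at $z'$. Gaussian
integration by parts gives
\[
\frac{d}{du}\E\cM=\frac t2\,\E\sum_\mu s_\mu\partial_{X_\mu}^2\cM\ ,\qquad
\partial_X\hat G=-\eta'^{-1/2}\hat G\hat X\hat G\ .
\]
Each derivative in $u$ adds a chord and a factor $t/\eta'=O(K)$. It removes at
most two $\xi$'s, and creates at most four pendants. By eq.~(\ref{weight}), the
$i$th derivative at $u=0$ is $\prec(K^C\theta^{1/2})^i\,\mathrm{wt}(\cM)$. By
eq.~(\ref{rough}), it is $\prec N^{C(\cM)}(K^C\varepsilon^c)^i$ for every $u$.

Choose $K$ so that $K^C\theta^{1/4}$ and $K^C\varepsilon^c$ are negative powers
of $N$. Taylor's formula of sufficiently high order then extends
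eq.~(\ref{weight}) to $u=1$. A product of monomials and their conjugates is a
monomial, so we control all moments. Hence $\xi_i\prec\theta^{1/4}$, and diagrams
with reduced legs are $\prec\theta^j$; here a pendant from eq.~(\ref{tad}) is
compensated by its factor $\xi_1$. Lemma~\ref{center} finishes the proof.
\end{proof}

\begin{prop}\label{all}
Fix $\delta>0$. For $1-\eta_0^{1/2}/2\le r\le1$, $|E-E_0|\le\eta_0^{1/3}/2$, and
$N^{-1+\delta}\le\eta\le\eta_0$, the centered family of $H(r)$ is
$\theta(\eta)$-good.
\end{prop}

\begin{proof}
We may take $\delta$ small. We start from Lemma~\ref{start} and lower the
smallest height by a factor $K$ at a time. Given a new height $\eta'$, apply
Lemmas~\ref{norms} and \ref{step} to $H(r-t)$ at $z=E+iK\eta'$. Since the
increment is centered at $z$, we obtain goodness of $H(r)$ at the point
\[
E-tJ\re\gamma+\sqrt t\,\alpha(z)\cdot g+i\eta'\ .
\]
All quantities are Lipschitz in $E$ with polynomial constants, so this holds
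w.h.p.\ for all $E$ at once. The real part is continuous in $E$. It differs from
$E$ by $O(\eta_0^{1/2})$, because $|\alpha\cdot g|\le\|\sum g_aA_a\|$. By the
intermediate value theorem we reach every energy in a slightly smaller interval.
Each step shortens the range of $E$ by $O(\eta_0^{1/2})$ and that of $r$ by
$O(\eta_0)$, and the number of steps is bounded.
\end{proof}

\section{The level spacings}

We use the following result of Landon, Sosoe, and Yau (Theorem~2.2 of
\cite{lsy}, in the hermitian case covered by the remark after it). Let $H_*$ be
deterministic, of polynomially bounded norm. Suppose
$c\le\im\av{G(E'+iy)}\le C$ for $|E'-E|\le l_2$ and $l_1\le y\le10$. Suppose
also that $l_1\ge N^{-1+c}$, $l_2\le N^{-c}$, and $N^cl_1\le t\le N^{-c}l_2^2$.
If $W$ is a GUE matrix, the correlation functions of $H_*+\sqrt t\,W$ at $E$,
rescaled by the density of the free convolution, converge to those of the sine
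process.

Let $I$ be an interval of length $\eta_0^{1/3}/8$ that contains $E_0$. Let $n$ be
a small power of $N$ with $n^{-2}\ge\theta_0$, and let $d$ be a small power of
$n$. Put $\omega=n/N$ and $\eta=t=d/N$. We condition on $H_*=H(1-t)$. Divide $I$
into blocks $[E_b,E_b+\omega]$, and in block $b$ use the family centered at
$z_b=E_b+i\omega$. At this point $\theta(\omega)\le2n^{-2}$.

Fix $E$ in the block, and define $x$ and $B_\mu$ at $z=E+i\eta$. With
$U=\hat G/x$, we claim
\begin{equation}
\begin{gathered}
\sum B_\mu^2\prec x+n^{-1/4}\ ,\qquad \Tr x+\Tr\sum B_\mu^2\prec d\ ,\\
\Bigl\|\sum s_\mu B_\mu UB_\mu\Bigr\|
+\Bigl\|\sum s_\mu B_\mu\otimes B_\mu^T\Bigr\|\prec n^{-1/8}\ .
\end{gathered}
\label{last}
\end{equation}

Consider the shells around $z$. Proposition~\ref{all} gives $\Tr P_y\le CNy$.
We have $\|P_yS[P_{y'}]P_y\|\prec y'+n^{-1/4}y$. If $y'\ge\omega$ or
$y\ge n^{1/4}\omega$, this follows from eq.~(\ref{shell}) at $z_b$. Otherwise
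eq.~(\ref{sharp}) at $z_b$ gives the bound
$y'+n^{1/2}\theta(\omega)\omega(Ny')^{1/2}\le Cy'$. The first line of
eq.~(\ref{last}) follows by summing over shells. For the trace we use the
symmetry of $\Tr P_yS[P_{y'}]$ to assume $y\le y'$.

In the second line, a piece with $x<n^{-1/4}$ at an outer end is
$\prec n^{-1/8}$, as before. On the remaining states the weight at $z_b$ is of
order one. There eq.~(\ref{sharp}) bounds the second norm by
$\theta(\omega)\omega/\eta\le2/n$. For the first norm, write $G_b=G(z_b)$ and
\[
G=G_b+(z-z_b)G_b^2+(z-z_b)^2G_bGG_b\ .
\]
Since $\|G\|_\HS\le CN$, eq.~(\ref{sharp}) gives $\prec1/n$ for each term. This
proves eq.~(\ref{last}).

Now define $H_u$ and $\cG(w)$ from $H_*$ as in the proof of Lemma~\ref{step}.
The derivation of eq.~(\ref{cG}) applies. In particular
$\im\av{(H_u-E-i/N)^{-1}}\prec d$. Hence, for $\phi\in C_c^\infty$, the statistic
$\Tr\phi(N(H_u-E))$ differs by $\prec1/d$ from
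\[
\Phi=\frac1\pi\int\phi(s)\,\im\av{(H_u-w_s)^{-1}}\,ds\ ,\qquad
w_s=E+(s+id^{-2})/N\ .
\]
At these points $\|\cG\|\prec d^3$. The identity
$\cG-U=-U[(z-w)x/\eta+\Xi]\cG$ gives $\|\cG-U\|_\HS\prec d^C$. So
eq.~(\ref{last}) implies $\|\sum s_\mu B_\mu\cG B_\mu\|\prec d^Cn^{-1/8}$.

The first and second derivatives of $\av{(H_u-w)^{-1}}$ along $\sqrt t\,X_\mu$ are
\[
-d^{-1}\Tr(\cG x\cG B_\mu)\qquad\text{and}\qquad
2d^{-1}\Tr(\cG x\cG B_\mu\cG B_\mu)\ ,
\]
and $\cG x\cG$ has trace norm $\prec d^C$. Therefore
\[
\Bigl|\frac d{du}\E e^{i\Phi}\Bigr|\prec d^Cn^{-1/8}\ ,
\]
which tends to zero if $d$ is a small enough power of $n$.

At $u=0$ the result quoted above applies, by Propositions~\ref{first} and
\ref{all}. Since $\av G=\gamma+o(1)$ near $E+tJ\gamma$, the free convolution has
$(1+o(1))N\rho/\pi$ levels per unit energy at $E$. At $u=1$ we have the matrix
$H(1)-\sqrt t\,\alpha(z_b)\cdot g$. Thus the points
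\begin{equation}
\frac{N\rho}\pi\bigl(\lambda_i-E-\sqrt t\,\alpha(z_b)\cdot g\bigr)
\label{points}
\end{equation}
converge in law to the sine process, uniformly in $E_0$, $b$, and $E$.

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to treat uniformly continuous $O$ with $0\le O\le1$. Let $O_L$ be
$1/L$ times the sum of $O$ over the points (\ref{points}) in $[0,L)$. The sine
process is ergodic, so $\E(\bar O-O_L)_+\to0$ as $\ell\to\infty$ and then
$L\to\infty$.

We integrate over $E$ and sum over the blocks. All shifts in
eq.~(\ref{points}) are $O(\sqrt t)=o(|I|)$. By eq.~(\ref{dalpha}), the shifts of
neighboring blocks differ by $\prec\sqrt{t\omega}$, which is $o(\omega)$. After
discarding a vanishing fraction of their total length, the shifted blocks are
therefore disjoint and lie in $I$.

By Proposition~\ref{all} with $r=1$, the density in eq.~(\ref{unfold}) is
$(1+o(1))N\rho/\pi$ on $I$, and $I$ contains $(1+o(1))N\rho|I|/\pi$ levels. So the
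mean of $O$ over the levels in $I$ is at least $\bar O-o(1)$ in probability.
Applying this to $1-O$ gives convergence, and hence convergence in $L^1$,
uniformly in $I$.

Finally, partition $[-C_0,C_0]$ into intervals of this length. We have treated
all those that contain a bulk energy. Any energy that is not a bulk energy is
the center of an interval of some radius $y\le1$ whose mean fraction of levels
is at most $2\kappa y$. By the Besicovitch covering lemma, such energies carry a
mean fraction at most $C\kappa$ of the levels, with $C$ independent of $\kappa$.
Let $\kappa\to0$.
\end{proof}

\section{Conclusions}

At fixed particle number, the spacing statistics of the unitary $k$-body model
do not change at $2k=m$. They are those of the GUE for every $k\ge2$. This
hypothesis enters only through eq.~(\ref{gap}) and Lemma~\ref{dyson}, which say
that one particle, by colliding with the others, erases the memory of their
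state. For $k=1$ the map $S'$ is a multiple of the identity, and the argument
fails, as it must.

There is no conflict with the vanishing, as $\ell\to\infty$, of the connected
correlation of $\av{G(z_1)}$ and $\av{G(z_2)}$ at fixed $z_1$ and $z_2$. For the
GUE itself that correlation is of order $N^{-2}$. Its vanishing therefore cannot
distinguish Poissonian from Wigner--Dyson statistics.

Our proof needs $N$ to be polynomial in $\ell$, so that the descent of section~5
has boundedly many steps. It says nothing about a fixed filling fraction, or
about $m$ growing as a power of $\ell$. We have also not treated the orthogonal
ensemble.

\section{Appendix}

We prove Lemma~\ref{comb}. Expand each $f_0$ in rank-one matrices of norm one,
at a cost $\Lambda$ each. The product of traces becomes a single matrix element
of a word with $2j$ letters $B$. Between consecutive letters stands either a
member of $\mathcal F$ or a rank-one matrix $uv^*$.

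The two norms in eq.~(\ref{n2}) are each at most $\varepsilon$ for $f=uv^*$ as
well. The signed sum is bounded by eq.~(\ref{n3}). The block matrix is, up to a
swap, the tensor product of the row $(B_\mu u)$ and the column $(v^*B_\nu)$. Each
of these has norm at most $\varepsilon^{1/2}$.

We may \emph{cut} the word between two letters, by expanding the matrix there in
rank-one terms. This costs an extra factor at most $D$. The cuts leave several
strands, each a matrix element between unit vectors.

We evaluate their product one letter at a time. We keep a copy of $\mathbb C^D$
for each strand, and an index for each open chord. The strands may be
interleaved in any way, and a strand may be read backward by transposing it. The
first letter of a chord opens it, and acts as the column $(B_\mu)$. The second
closes it, and acts as the row $(s_\mu B_\mu)$. Both have norm at most
$\Lambda^{1/2}$, which gives the overall bound $\Lambda^{3j}$. We \emph{gain} a
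factor $\varepsilon$ in each of two situations:
\begin{itemize}
\item on a strand read forward, an opening is followed at once by a closing, by
eq.~(\ref{n2});
\item the two ends of a chord lie on different strands and are read together, by
eq.~(\ref{n3}).
\end{itemize}
Gains that use disjoint letters multiply. Any stretch of a strand that is read
forward without interruption, begins with an opening, and ends with a closing
contains a gain of the first kind.

Put $r=5w+1$ and $L=4r^3(12w+15)$. Divide the word into $b=\lfloor2j/L\rfloor$
blocks of $L$ letters and a remainder. We take $c=1/8L$. If $b<4$ there is
nothing to prove, because $D\varepsilon\ge1$. Otherwise, call a pair of blocks,
possibly equal, \emph{heavy} if at least $r^3$ chords join them. Choose a maximal
collection of disjoint heavy pairs.

Suppose first that these pairs cover at least $b/4$ blocks. Among any $r^3$
chords there are $r$ that are mutually separated, mutually nested, or mutually
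crossing \cite{dgr}. (Among $r^3$ intervals there are $r$ disjoint ones or $r^2$
with a common point. In the latter case apply the Erd\H{o}s--Szekeres theorem.)
Cut out the blocks of a heavy pair. Separated chords give $r$ gains of the first
kind. Nested or crossing chords join two strands, after one more cut if the
blocks are equal. We read these strands in opposite or equal directions,
respectively, and get $r$ gains of the second kind. Each pair thus contributes
at most $D^5\varepsilon^r\le\varepsilon$, and there are at least $b/8$ pairs.

Suppose instead that they cover fewer than $b/4$ blocks. Then at least $bL/4$
letters lie in uncovered blocks and have their partners in uncovered blocks. No
pair of uncovered blocks is heavy. So if such a block has $L'$ of these letters,
their partners lie in at least $L'/r^3-2$ other blocks. Select one letter for
each of those blocks, and group consecutive selected letters into disjoint
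couples.

Now cut at the ends of all blocks, and read the blocks one after another in a
uniformly random order. With probability $1/6$, the first letter of a couple
opens and the second closes. The expected number of gains is therefore at least
\[
\frac1{12}\Bigl(\frac{bL}{4r^3}-3b\Bigr)=(w+1)b\ .
\]
Some order achieves this, and gives the factor
$D^b\varepsilon^{(w+1)b}\le\varepsilon^b$.

In both cases we obtain a factor at most $\varepsilon^{b/8}\le\varepsilon^{cj}$.
\qed

\end{document}
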